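# A Short Convergence Proof of Gradient-based Learning for Stochastic HVAC Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Hu and Spanos introduced gradient-based learning (GB-L) to compute control policies for heating, ventilation and air-conditioning (HVAC) systems. Their main theorem states that GB-L converges to an optimal policy from any initial policy. That statement is false as written, and this paper gives a short proof of its sharp correction. *First*, we show that a well-defined run converges to an optimal policy exactly when it keeps visiting the states, and never deletes the actions, used by some optimal policy. The proof is one backward induction followed by one inequality, and it allows non-unique optima and summable gradient errors. *Second*, we give sufficient conditions that can be arranged before learning starts. *Third*, we show by examples that the original statement fails, even with exact gradients and a uniform initial policy.

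## Nomenclature

| Symbol | Meaning |
|---|---|
| $t$, $k$ | Stage and iteration indices |
| $r$, $p$, $\rho$ | Stage cost, transition law and initial distribution |
| $\sigma(s,a)$, $m(s)$ | Weight of action $a$ at state $s$, and total weight at $s$ |
| $\pi^\sigma(s)$ | Probability of passing through $s$ under $\sigma$ |
| $V^\sigma$, $Q^\sigma$, $J(\sigma)$ | State value, action value and expected total cost |
| $V^*$, $Q^*$, $J^*$ | Their optimal counterparts |

## I. Introduction

An HVAC controller must balance energy cost against comfort while the weather and occupancy are uncertain. Yang, Hu and Spanos [1] model this task as a finite-horizon Markov decision process (MDP). They learn a randomized policy by gradient steps in which the step size of each action equals its current probability. Theorem 1 of [1] asserts that, with sufficiently accurate gradients, this method converges to an optimal policy from every initial policy.

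### A. Literature

The argument in [1] uses the performance difference identity to show that the cost does not increase. It then infers convergence to a local optimum, and finally argues that local optima are global. The second step is not justified there, since convergence of costs does not imply convergence of policies. The third is incorrect, as Section IV-B shows. We know of no other proof for GB-L.

Related updates have been studied in more depth. Global convergence is known for softmax [2] and Hadamard [3] policy gradient when every state has positive initial probability. Gurucharan et al. [4] study a multiplicative update of the same form as GB-L, but without its state-visitation factor, using a descent identity and Zangwill's theorem. Štrupl et al. [5] and Brun and Sun [6] treat reward-weighted updates. The proof in [6] establishes monotonicity and then bounds a product of update factors. It gives convergence of the values to the optimum over the initially supported actions.

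Convergence of the policies themselves takes more work when optimal actions are tied. For policy mirror descent, Li and Wei [7] deduce it from summability of the value errors by a Bregman divergence argument. They obtain summability from global convergence followed by a local rate analysis.

We borrow three ideas from earlier work:

- A bounded weight cannot keep being multiplied by large factors. This is classical for replicator dynamics [8] and also underlies [6].
- Summable value errors are a route to policy convergence [7].
- Finite-horizon policy optimization can be analyzed backward in time, as in [9].

### B. Our Contributions

The unrestricted statement of [1] cannot be proved because it is false. We prove its conclusion under a condition that is also necessary. Thus, among well-defined runs with exact gradients or summable errors, the proof covers every run for which the conclusion is true.

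The simplification comes from comparing each iterate directly with the optimal values. The weight of a single optimal action then shows that the value errors are summable, with no prior proof that they converge. The same errors bound every increase of every weight, so the policies converge. The proof needs no descent lemma, local-to-global argument, action gap or separate treatment of ties. It uses no result from the works cited.

Section II sets up the MDP, Section III states the theorem, Section IV gives sufficient conditions and counterexamples, and Section V concludes. The proof is in Appendix A.

## II. The Problem

### A. MDP Formulation

*1) States and actions:* The state sets $\mathcal S_0,\dots,\mathcal S_T$ are finite and disjoint, so a state records its stage. At $s\in\mathcal S_t$ with $t<T$, one of finitely many actions $a$ is chosen. It costs $r(s,a)$ and leads to $s'\in\mathcal S_{t+1}$ with probability $p(s'|s,a)$. In [1], $r$ is the energy cost plus a constraint penalty. As in the proof there, optimality refers to this penalized cost.

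*2) Policies:* A policy is a table of weights $\sigma(s,a)\ge0$ with row sums $m(s)=\sum_a\sigma(s,a)>0$. It chooses $a$ with probability $\sigma(s,a)/m(s)$. Its values are given by $V^\sigma=0$ on $\mathcal S_T$ and

$$
Q^\sigma(s,a)=r(s,a)+\sum_{s'}p(s'|s,a)V^\sigma(s'),\qquad
V^\sigma(s)=\sum_a\frac{\sigma(s,a)}{m(s)}Q^\sigma(s,a). \tag{1}
$$

*3) Objective function:* Paths start from a distribution $\rho$ on the nonterminal states, and we minimize $J(\sigma)=\sum_s\rho(s)V^\sigma(s)$. In [1], $\rho$ is concentrated on one state $S_0$. Let $\pi^\sigma(s)$ be the probability that the path passes through $s$. We say that $\sigma$ *visits* $s$ if $\pi^\sigma(s)>0$, and *uses* $(s,a)$ if also $\sigma(s,a)>0$.

### B. Optimal Values

Define $Q^*$ and $V^*$ by (1), with the average over actions replaced by the minimum. Backward induction gives $V^\sigma\ge V^*$ and

$$
Q^\sigma(s,a)\ge Q^*(s,a)\ge V^*(s). \tag{2}
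$$

A greedy policy, which always picks a minimizer of $Q^*$, attains $V^*$. Hence the optimal cost is $J^*=\sum_s\rho(s)V^*(s)$.

Now switch from $\sigma$ to a greedy policy from the stage of $s$ onward. In expectation, this saves $V^\sigma(s)-V^*(s)$ on the paths through $s$ and loses nothing on the others. The new cost is at least $J^*$, so

$$
\pi^\sigma(s)\,[V^\sigma(s)-V^*(s)]\le J(\sigma)-J^*. \tag{3}
$$

In particular, an optimal policy $\mu$ has $V^\mu(s)=V^*(s)$ at each state it visits. By (1) and (2), it follows that

$$
Q^*(s,a)=V^*(s)\quad\text{whenever an optimal policy uses }(s,a). \tag{4}
$$

## III. Gradient-based Learning

### A. GB-L

A path meets $s$ at most once. Thus $J(\sigma)$ equals $\pi^\sigma(s)V^\sigma(s)$ plus terms independent of the row $\sigma(s,\cdot)$. Neither $\pi^\sigma(s)$ nor $Q^\sigma(s,\cdot)$ depends on that row, so differentiating (1) gives

$$
\frac{\partial J(\sigma)}{\partial\sigma(s,a)}=\frac{\pi^\sigma(s)}{m(s)}\,[Q^\sigma(s,a)-V^\sigma(s)]. \tag{5}
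$$

Write $\pi^k,Q^k,V^k$ for the quantities belonging to the iterate $\sigma^k$. GB-L forms an estimate $g^k$ of (5) by replacing $\pi^k$ and $Q^k$ with sample averages, and $V^k$ with the policy average of the estimated $Q^k$. With the step size of [1], the update is

$$
\sigma^{k+1}(s,a)=\sigma^k(s,a)-\frac{\sigma^k(s,a)}{m(s)}\,g^k(s,a). \tag{6}
$$

By construction $\sum_a\sigma^k(s,a)g^k(s,a)=0$, so the row sums $m(s)$ never change. Substituting (5) gives

$$
\sigma^{k+1}(s,a)=\sigma^k(s,a)\Big(1+\frac{\pi^k(s)}{m(s)^2}\,[V^k(s)-Q^k(s,a)]-\xi^k(s,a)\Big). \tag{7}
$$

Here $\xi^k(s,a)$ is the error of $g^k(s,a)$ divided by $m(s)$. Let $\varepsilon_k$ be the largest $|\xi^k(s,a)|$ over the pairs with $\sigma^k(s,a)>0$.

### B. Convergence

We consider infinite runs with two properties.

- **(A1) The run is well defined:** all weights remain nonnegative.
- **(A2) The gradients are accurate enough:** $\sum_k\varepsilon_k<\infty$.

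The proof in [1] uses (A1) tacitly and treats only $\varepsilon_k=0$.

**Theorem 1.** *Let $\sigma^0$ be any policy, and assume (A1) and (A2). Then $\sigma^k$ converges to an optimal policy if and only if there is an optimal policy $\mu$ such that every pair $(s,a)$ used by $\mu$ satisfies*

$$
\sigma^k(s,a)>0\ \text{ for all }k,\qquad \liminf_{k\to\infty}\pi^k(s)>0. \tag{C}
$$

*In that case, $\sum_k[J(\sigma^k)-J^*]<\infty$.*

Appendix A contains the proof.

**Remark 1.** Sampling can achieve (A2) almost surely. Fix $\sigma^k$ and a pair $(s,a)$ of positive weight. If $\pi^k(s)=0$, both the gradient and its estimate vanish. Otherwise the estimate is consistent by the law of large numbers. The number of paths can therefore be chosen, depending on $\sigma^k$, so that $\Pr(\varepsilon_k>2^{-k})\le2^{-k}$. The Borel–Cantelli lemma then gives (A2).

## IV. Applications

### A. Sufficient Conditions

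Conditions (A1) and (C) concern the whole run. The following hypotheses can be checked in advance.

**Corollary 1.** *Assume (A2) and the following:*

*i) For each nonterminal $s$, the total costs of all paths from $s$ lie in an interval of length at most $m(s)^2$, and unsampled actions are assigned estimates in that interval.*

*ii) All policies visit the same set of states.*

*Then, for any $\sigma^0$, GB-L converges to a policy that is optimal among those vanishing wherever $\sigma^0$ vanishes. In particular, it converges to an optimal policy from every strictly positive $\sigma^0$.*

*Proof.* Suppose action $a$ has probability $x>0$ at $s$. By i), the estimate of $Q^k(s,a)-V^k(s)$ is at most $(1-x)m(s)^2$. The estimate of $\pi^k(s)$ lies in $[0,1]$, so $g^k(s,a)/m(s)\le1-x<1$. By (6), positive weights stay positive and zero weights stay zero. This gives (A1).

Delete the actions of zero weight, which does not alter the run. By ii), for each visited state $s$, the continuous function $\sigma\mapsto\pi^\sigma(s)$ is positive on the compact set of policies with row sums $m$. It is therefore bounded away from zero. Thus (C) holds in the reduced MDP, and Theorem 1 applies. ∎

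**Remark 2.** Both hypotheses can be arranged in any finite MDP of Section II, including a discretized HVAC model. For i), multiply all costs by a small positive constant, which leaves the optimal policies unchanged. For ii), start a fixed positive fraction of the simulated paths at a uniformly chosen nonterminal state. This modification of GB-L is the familiar device of exploring starts [10]. It gives $\pi^\sigma(s)\ge\rho(s)>0$ at every nonterminal state, and the terminal states can be merged into one. For strictly positive $\sigma^0$, inequality (3) then shows that the limit is optimal from every state, including $S_0$.

### B. Case Studies

The following cases show three ways in which the unrestricted statement fails. Each has exact gradients, a single initial state and $m\equiv1$.

**S-1: Missing actions.** Every deterministic policy is a fixed point of (7), because its chosen action has $Q^\sigma(s,a)=V^\sigma(s)$. The statement of [1] therefore fails on every instance that has a suboptimal deterministic policy.

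**S-2: Negative weights.** Take one stage and two actions with costs $0$ and $4$. One step sends the weights $(\frac12,\frac12)$ to $(\frac32,-\frac12)$. Hence (A1) is not automatic.

**S-3: Vanishing visits.** Take two stages and four actions per state.

- At $S_0$, action 1 is free and leads to a state $s_1$. The other actions cost $\frac16$ and lead to a state where all actions are free.
- At $s_1$, action 1 is free and the other actions cost $1$.

Then $J^*=0$. Start from the uniform policy. Hypothesis i) of Corollary 1 holds, so all weights stay positive. For $x_k=\sigma^k(S_0,1)$ and $y_k=\sigma^k(s_1,1)$, equation (7) reads

$$
x_{k+1}=x_k-x_k(1-x_k)\big(\tfrac56-y_k\big),\qquad y_{k+1}=y_k+x_ky_k(1-y_k),
$$

with $x_0=y_0=\frac14$. Suppose $x_k\le\frac14$ and $x_k+y_k\le\frac12$. Then $x_k$ falls by at least $x_k\cdot\frac34\cdot\frac13=x_k/4$, while $y_k$ rises by at most $x_k/4$. Both inequalities therefore persist, and

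$$
J(\sigma^k)=\tfrac16+x_k\big(\tfrac56-y_k\big)\ge\tfrac16\quad\text{for all }k.
$$

The method abandons $s_1$ before learning how to act there. Replicator dynamics are known to miss backward induction solutions in games as well [11].

The limit has $x=0$ and $y\le\frac12$, so it is a local minimum that is not global. This locates the error in [1]. The state probabilities are dropped from the performance difference identity, and the final step then compares two sums that should carry different weights.

## V. Conclusion

This paper corrected the convergence theorem for GB-L and gave a short proof of the corrected statement. A well-defined run with summable gradient errors converges to an optimal policy exactly when (C) holds. Positive initial weights, scaled costs and exploring starts guarantee this condition. We have not determined whether it holds for the single-start office simulations of [1].

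## Appendix A: Proof of Theorem 1

Assume (C), and put $u_k(s)=V^k(s)-V^*(s)\ge0$.

*Step 1: The value errors are summable.* We show by backward induction that $\sum_ku_k(s)<\infty$ for every state $s$ visited by $\mu$. At terminal states, $u_k=0$.

At any other such state, choose an action $a$ with $\mu(s,a)>0$. Write $m=m(s)$ and $x_k=\sigma^k(s,a)\in(0,m]$. By (1) and (4),

$$
V^k(s)-Q^k(s,a)=u_k(s)-\sum_{s'}p(s'|s,a)\,u_k(s').
$$

Since $\pi^k(s)\le1$, equation (7) gives

$$
x_{k+1}\ge x_k\Big(1+\frac{\pi^k(s)\,u_k(s)}{m^2}-e_k\Big),\qquad
e_k:=\varepsilon_k+\frac1{m^2}\sum_{s'}p(s'|s,a)\,u_k(s'). \tag{8}
$$

The policy $\mu$ visits every $s'$ with $p(s'|s,a)>0$. Hence $\sum_ke_k<\infty$, by the induction hypothesis and (A2).

Choose $K$ with $\sum_{k\ge K}e_k\le\frac12$. For $k\ge K$, (8) gives $x_k\ge x_K\prod_{j=K}^{k-1}(1-e_j)\ge x_K/2$, and therefore

$$
\frac{x_K}{2m^2}\,\pi^k(s)\,u_k(s)\le x_{k+1}-x_k+m\,e_k .
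$$

The right side has bounded partial sums. Since $x_K>0$ and $\liminf_k\pi^k(s)>0$, we obtain $\sum_ku_k(s)<\infty$. This completes the induction.

Every state with $\rho(s)>0$ is visited by $\mu$, so $J(\sigma^k)-J^*=\sum_s\rho(s)u_k(s)$ is summable.

*Step 2: The policies converge.* Take any pair $(s,a)$, whether or not $\mu$ uses it. By (2), $V^k(s)-Q^k(s,a)\le u_k(s)$. Hence (7) and (3) give

$$
\sigma^{k+1}(s,a)-\sigma^k(s,a)\le c_k:=\frac{J(\sigma^k)-J^*}{m(s)}+m(s)\,\varepsilon_k .
$$

The $c_k$ are summable by Step 1 and (A2). The sequence $\sigma^k(s,a)+\sum_{j\ge k}c_j$ is nonnegative and nonincreasing, so $\sigma^k(s,a)$ converges. The limiting table is a policy with row sums $m$, and its cost is $J^*$ by continuity.

*Necessity.* Suppose $\sigma^k$ converges to an optimal policy $\mu$, and let $\mu$ use $(s,a)$. Then $\pi^k(s)\to\pi^\mu(s)>0$. Moreover, $\sigma^k(s,a)$ never vanishes, because (6) keeps a zero weight at zero. Thus (C) holds. ∎
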